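# Limits of Counter-Free Mann-Like Algorithms for Fixed Point Problems and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's hybrid algorithm for equilibrium and fixed point problems stores one vector and converges strongly from every starting point. Its parameters are driven by the iteration counter. We ask whether feedback can replace the counter in an infinite dimensional Hilbert space. We consider methods that keep one vector between iterations, evaluate the mapping a fixed number of times per iteration, and give each new residual a nonzero coefficient. The coefficients come from a closed, locally bounded rule that reads inner products and a compact memory. No such method converges strongly from every initial state for all demiclosed quasi-nonexpansive mappings. For continuous memoryless Mann-like rules with positive relaxation, we find the exact threshold: some rule converges strongly for all $L$-Lipschitz mappings of this class if and only if $L\le1$. We also show that a second stored vector allows the counter to be removed from the full hybrid algorithm.

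**Keywords:** Mann-like iteration, adaptive parameters, quasi-nonexpansive mapping, equilibrium problem, lower bound.

**AMS Subject Classification:** 47J25; 47H09; 65J15.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ and $U:H\to H$. Consider the problem

$$\text{find } x^*\in C \text{ such that } Ux^*=x^* \text{ and } f(x^*,y)\ge0\quad\forall y\in C. \tag{1.1}$$

We denote its solution set by $\Omega$. When $f=0$ and $C=H$, this is the set $Fix(U)$ of fixed points of $U$.

The normal Mann iteration may fail to converge in norm, even for nonexpansive $U$ [7]. Related counterexamples are given in [3, 12]. One remedy is to shrink each iterate slightly toward the origin [4, 8, 13]. Hieu [11] combined this device with the extragradient method. His algorithm computes an extragradient point $z_n$ from $x_n$ and sets

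$$x_{n+1}=(1-\alpha_n-\beta_n)z_n+\beta_nUz_n,\qquad \alpha_n\to0,\quad \sum_n\alpha_n=\infty. \tag{1.2}$$

It converges strongly for pseudomonotone Lipschitz-type $f$ and demiclosed quasi-nonexpansive $U$, under the assumptions recalled in Section 2. Like the normal Mann iteration, it keeps only the current point and may be started anywhere. It does, however, need a counter to produce $\alpha_n$.

For parameters prescribed in advance, necessary conditions go back to Halpern [8], and recent sharp thresholds for equilibrium problems appear in [17]. These results do not cover parameters computed from the iterates, and such parameters can be effective. Haugazeau's method [1] uses no counter, although it must be started at its anchor. For nonexpansive mappings, He, Xu, Dong and Mei [10] compute Halpern's parameter from inner products and obtain strong convergence; see also [16]. He and Dong [9] allow the anchor to differ from the initial point.

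This suggests replacing the counter in (1.2) by a feedback rule. Such a rule might also keep bounded statistics of the past, for example flags or truncated residuals. We ask for convergence from every state of the method, a requirement known in distributed computing as self-stabilization [6]. It excludes a counter that has merely been rescaled into a compact interval.

In this paper we prove that this requirement cannot be met, in infinite dimensions, by a large class of methods that store one vector.

- Theorem 1 treats any fixed number of evaluations per iteration, real coefficients of either sign, threshold tests and an arbitrary compact memory. The rule must be closed and locally bounded, must see the vectors only through inner products, and must use each new residual. The mapping that defeats it may be discontinuous.
- Theorem 2 treats continuous memoryless choices of $\alpha_n$ and $\beta_n>0$. Here the mapping can be $L$-Lipschitz for any given $L>1$.
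- Theorems 3 and 4 mark the boundary of these results. A variant of the rules in [9, 10] succeeds when $L=1$. A second stored vector suffices for (1.1) under the assumptions of [11].

The counterexamples have $f=0$ and $C=H$, so they apply a fortiori to (1.1). We know of no earlier impossibility theorem for strong convergence that covers adaptive anchoring. The proofs use orthogonal oracle answers in the manner of [15], and a spherical curve of the kind used in [12].

Section 2 contains the preliminaries. Section 3 defines the class of methods and proves the two negative results. Section 4 presents the two convergent examples.

## 2 Preliminaries

A mapping $U:H\to H$ is *quasi-nonexpansive* if $Fix(U)\neq\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(U)$. In terms of the *residual* $r=x-Ux$, this inequality reads

$$\langle r,x-p\rangle\ge\tfrac12\|r\|^2. \tag{2.1}$$

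We call $U$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$. Nonexpansive mappings are demiclosed [2]. We write $G(v_1,\dots,v_k)$ for the Gram matrix $(\langle v_i,v_j\rangle)$.

Only Theorem 4 involves a nonzero bifunction. It uses the assumptions of [11]:

- A1. For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- A2. For some $c_1,c_2>0$ and all $x,y,z\in H$, $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$.
- A3. Each $f(x,\cdot)$, $x\in H$, is convex and lower semicontinuous on $C$.
- A4. Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.

Fix $0<\lambda<\min\{1/(2c_1),1/(2c_2)\}$. Let $Y(x)$ and $Z(x)$ minimize over $C$ the functions $\lambda f(x,\cdot)+\frac12\|\cdot-x\|^2$ and $\lambda f(Y(x),\cdot)+\frac12\|\cdot-x\|^2$, respectively.

**Lemma 1** ([11, Theorem 1 and (3.5)]). *Assume A1–A4, let $U$ be demiclosed and quasi-nonexpansive, and let $p\in\Omega$. Then*

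$$\|Z(x)-p\|^2\le\|x-p\|^2-(1-2c_1\lambda)\|x-Y(x)\|^2-(1-2c_2\lambda)\|Y(x)-Z(x)\|^2 .$$

*If $\alpha_n\in[0,1]$ and $\beta_n$ stays in a compact subset of $(0,1)$, then the iteration (1.2) with $z_n=Z(x_n)$ converges strongly to a point of $\Omega$.*

Demiclosedness is used in [11, Lemma 8], although it is not listed in the theorem there.

**Lemma 2** ([19]). *Let $d_n\ge0$ and $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nh_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup h_n\le0$. Then $d_n\to0$.*

The next lemma extends residuals prescribed along an orbit to the whole space.

**Lemma 3.** *Let $0<\eta\le1/25$ and $p\in X\subset H$. Let $r:X\to H$ be $\eta$-Lipschitz and satisfy $\langle r(x),x-p\rangle\ge\|r(x)\|^2$ on $X$. Suppose that $x_k\in X$, $x_k\rightharpoonup x$ and $r(x_k)\to0$ imply $x=p$. Then $I-r$ extends to a demiclosed, quasi-nonexpansive, $(1+16\eta)$-Lipschitz mapping $U$ on $H$ with $Fix(U)=\{p\}$.*

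*Proof.* We may take $p=0$. Then $r(0)=0$. By the Kirszbraun–Valentine theorem [18], $r$ has an $\eta$-Lipschitz extension to $H$. Put $d(x)=\operatorname{dist}(x,X)\le\|x\|$ and

$$Ax=r(x)+5\eta\,d(x)\frac{x}{\|x\|},\qquad A0=0,\qquad U=I-A.$$

The map $d(x)x/\|x\|$ is 3-Lipschitz, so $A$ is $16\eta$-Lipschitz.

Let $y\in X$ with $h=\|x-y\|\le\|x\|$. Then $\|y\|\le2\|x\|$, and hence

$$\langle r(x),x\rangle\ge\|r(y)\|^2-3\eta h\|x\|,\qquad \|r(x)\|^2\le\|r(y)\|^2+3\eta^2h\|x\|.$$

Letting $h\to d(x)$, we obtain

$$\langle Ax,x\rangle\ge\|r(x)\|^2+\eta\,d(x)\|x\|\ge\|r(x)\|^2+25\eta^2d(x)^2\ge\tfrac12\|Ax\|^2. \tag{2.2}$$

Suppose that $x_k\rightharpoonup x$ and $Ax_k\to0$. By (2.2), $r(x_k)\to0$ and $d(x_k)\to0$. Replacing the $x_k$ by nearby points of $X$ gives $x=0$. Thus $U$ is demiclosed and $Fix(U)=\{0\}$. Finally, (2.2) gives (2.1). ∎

## 3 Algorithm and divergence analysis

Throughout this section $H$ is infinite dimensional. Fix an integer $m\ge1$ and a nonempty metric space $K$ of memory states. For $1\le i\le m$, let $\mathcal G_i$ be the set of matrices $G(x,r^1,\dots,r^i)$ in which $r^1,\dots,r^i$ are linearly independent. A *rule* consists of set-valued maps

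$$\Gamma_i:K\times\mathcal G_i\rightrightarrows\mathbb R^{i+1}\times K,\qquad 1\le i\le m,$$

with nonempty values.

**Algorithm 1** (Mann-like algorithm with feedback).

*Initialization:* Choose $x_0\in H$ and $s_0\in K$.

*Iterative steps:* Given $(x_n,s_n)$, put $y^1=x_n$ and $s^1=s_n$.

*Step 1.* For $i=1,\dots,m$, evaluate $r^i=y^i-Uy^i$, select

$$(a^i,b^{i1},\dots,b^{ii},s^{i+1})\in\Gamma_i\big(s^i,G(x_n,r^1,\dots,r^i)\big),$$

and put $y^{i+1}=a^ix_n-\sum_{j\le i}b^{ij}r^j$.

*Step 2.* Put $x_{n+1}=y^{m+1}$ and $s_{n+1}=s^{m+1}$.

The algorithm may do anything when the residuals are linearly dependent, since this does not happen in the runs constructed for Theorem 1. We impose the following conditions.

- C1. The space $K$ is compact.
- C2. The graph of $\Gamma_i$ over each compact subset of $K\times\mathcal G_i$ is compact.
- C3. Every value of $\Gamma_i$ has $b^{ii}\ne0$.

Condition C2 says that the rule is closed and locally bounded. It admits all continuous rules, including those whose coefficients blow up as a residual tends to zero. It also admits threshold tests, provided that either branch is allowed at a tie. With constant nonzero parameters, the Mann and Ishikawa iterations satisfy C1–C3, and so does the extragradient method for $I-U$.

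For $f=0$ and $C=H$ we have $z_n=x_n$. The update (1.2) is then the case $m=1$, $a^1=1-\alpha_n$, $b^{11}=\beta_n$.

**Theorem 1.** *Suppose that C1–C3 hold. Then there are a demiclosed quasi-nonexpansive mapping $U:H\to H$ with a unique fixed point $p$, an initial state $(x_0,s_0)$, and a run of Algorithm 1 such that $\inf_n\|x_n-p\|>0$.*

For the basic form of (1.2), the mapping can be almost nonexpansive.

**Theorem 2.** *Let $\alpha,\beta$ be continuous real functions on the set of all matrices $G(x,r)$, with $\beta>0$ whenever $r\neq0$. Consider the iteration*

$$x_{n+1}=\big(1-\alpha(G_n)-\beta(G_n)\big)x_n+\beta(G_n)Ux_n,\qquad G_n=G(x_n,x_n-Ux_n). \tag{3.1}$$

*For every $L>1$ there are an $L$-Lipschitz, demiclosed, quasi-nonexpansive mapping $U$ with a unique fixed point $p$, and a point $x_0$, such that $x_n$ does not converge strongly to $p$.*

The idea of Theorem 1 is as follows. Residuals that are almost orthogonal to the iterate can rotate it indefinitely while hardly reducing its norm. To converge strongly against them, a rule must shrink the iterate itself. By compactness, it must do so within a bounded time from any memory state. We then provoke this shrinking again and again, which keeps the iterates away from a distant fixed point.

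We first define the inputs used to probe the rule. Let $\|x\|=R$, and let $g_1,\dots,g_m$ be orthonormal and orthogonal to $x$. A *test step* is one iteration from $x$ with residuals supplied in one of two ways:

$$\text{type }0:\quad r^i=g_i;\qquad\qquad \text{type }\varepsilon:\quad r^i=\varepsilon\|y^i\|g_i+2\varepsilon^2y^i .$$

For type $\varepsilon$ we require $R>0$ and $0<\varepsilon\le\bar\varepsilon:=1/(4\sqrt m)$. Induction on $i$ and C3 show that

$$r^i \text{ and } y^{i+1} \text{ lie in } \operatorname{span}(x,g_1,\dots,g_i) \text{ and have nonzero } g_i\text{-coordinates}. \tag{3.2}$$

In a step of type $\varepsilon$ it follows that

$$\langle r^i,y^i\rangle=2\varepsilon^2\|y^i\|^2\ge\|r^i\|^2\ge\varepsilon^2\|y^i\|^2>0. \tag{3.3}$$

The *record* of a test step consists of $R$, the type, the initial memory state and all selected values of the $\Gamma_i$. Since the rule reads only Gram matrices, a record can be realized with any admissible $x,g_1,\dots,g_m$.

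Write $a=a^m$ and $R^+=\|y^{m+1}\|>0$. For $R>0$, let $\omega\in(0,\pi/2]$ be the angle between the lines $\mathbb Rx$ and $\mathbb Ry^{m+1}$. These quantities and $G(x,r^1,\dots,r^m)$ are continuous functions of the record.

**Lemma 4.** *(i) The records of type $0$ with $(R,s)$ in a compact subset of $[0,\infty)\times K$ form a compact set. So do the records of type $\varepsilon$ with $(R,s,\varepsilon)$ in a compact subset of $(0,\infty)\times K\times(0,\bar\varepsilon]$.*

*(ii) There are $\bar R\ge1$ and $\theta\in(0,1)$ such that every step of type $0$ with $R\le1$ satisfies $R^+\le\bar R$ and $|a|R\le\theta R^+$.*

*(iii) Every step of type $\varepsilon$ satisfies $|a|R\le\exp(4\sqrt m\,\varepsilon\omega)R^+$.*

*Proof.* (i) This follows from C2 by induction on $i$. The Gram matrices stay in $\mathcal G_i$ by (3.2).

(ii) We have $(R^+)^2=a^2R^2+\sum_j(b^{mj})^2$. On the compact set of records with $R\le1$, the radius $R^+$ is bounded. By C3, $|b^{mm}|$ is bounded away from zero on this set. The claim follows.

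(iii) Write $y^{m+1}=ax-d$, where $d=\sum_ic_i(g_i+2\varepsilon y^i/\|y^i\|)$. Let $d^\perp$ be the component of $d$ orthogonal to $x$, and let $|c|$ be the Euclidean norm of $(c_i)$. Then

$$|\langle d,x\rangle|/R\le2\sqrt m\,\varepsilon|c|,\qquad \|d^\perp\|\ge(1-2\sqrt m\,\varepsilon)|c|\ge|c|/2.$$

Since $\|d^\perp\|=R^+\sin\omega$, we obtain $|a|R\le R^+(\cos\omega+4\sqrt m\,\varepsilon\sin\omega)$. This implies (iii). ∎

Choose $\varepsilon_0\in(0,\bar\varepsilon]$ so small that

$$\theta E<1,\qquad\text{where } E=\exp(20\sqrt m\,\varepsilon_0). \tag{3.4}$$

A *chain* is a sequence of records in which each record starts with the radius and memory state at which the preceding one ends. A *drift* is a chain whose $n$th record has type

$$\varepsilon_n=\varepsilon_0\exp(-S_n),\qquad S_n=\omega_0+\dots+\omega_{n-1}.$$

Since $\omega_n\le\pi/2$, every drift satisfies $\sum\varepsilon_n\omega_n\le\varepsilon_0e^{\pi/2}\int_0^\infty e^{-t}dt\le5\varepsilon_0$. By Lemma 4(iii), every stretch of a drift therefore satisfies

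$$\prod_{l=k}^{n-1}|a_l|\le E\,\frac{R_n}{R_k}. \tag{3.5}$$

The next two lemmas turn chains into counterexamples.

**Lemma 5.** *If there is an infinite drift with $R_n\ge1$ for all $n$, then the conclusion of Theorem 1 holds with $p=0$.*

*Proof.* Take an orthonormal sequence $e_0,e_1,\dots$. Take also $(m-1)$-dimensional subspaces $F_0,F_1,\dots$ that are orthogonal to each other and to all $e_k$. Let $\gamma$ be the unit speed curve formed by the successive quarter circles from $e_k$ to $e_{k+1}$.

Put $\sigma_0=0$. By the intermediate value theorem, choose $\sigma_{n+1}>\sigma_n$ so that the vectors $u_n=\gamma(\sigma_n)$ satisfy $\langle u_n,u_{n+1}\rangle=\cos\omega_n$. Then $\sigma_n\ge S_n$, and the lines $\mathbb Ru_n$ are distinct.

We realize the drift with $x_n\in\mathbb Ru_n$, starting from $x_0=R_0u_0$. The $n$th record prescribes

$$x_{n+1}=R_{n+1}\Big(\pm\cos\omega_n\,\frac{x_n}{R_n}+\sin\omega_n\sum_ic_ig_i\Big),$$

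where $|c|=1$ and $c_m\ne0$. Choose a unit vector $t_n\perp u_n$ in $\operatorname{span}(u_n,u_{n+1})$ such that the right side lies in $\mathbb Ru_{n+1}$ when $\sum c_ig_i=t_n$. Then choose an orthonormal basis $g_1,\dots,g_m$ of $\mathbb Rt_n\oplus F_n$ with $\sum c_ig_i=t_n$.

We check that all evaluation points are distinct. Within one iteration this follows from (3.2), and the points $x_n$ lie on distinct lines. For $2\le i\le m$, the component of $y^i$ orthogonal to $x_n$ is nonzero and orthogonal to $g_m$. As $c_m\ne0$, it is not a multiple of $t_n$. Hence $y^i$ has a nonzero $F_n$-component, unlike every evaluation point of another iteration.

Define $Uy^i=y^i-r^i$ at the evaluation points, and $U=0$ elsewhere. By (3.3), $U$ is quasi-nonexpansive with $Fix(U)=\{0\}$.

To prove demiclosedness, let $z_k\rightharpoonup z$ and $z_k-Uz_k\to0$. We must show that $z=0$. This is clear if infinitely many $z_k$ are not evaluation points, so assume that all of them are. Their iteration indices tend to infinity, because each prescribed residual is nonzero.

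If $S_n$ is bounded, then $\inf\varepsilon_n>0$, and (3.3) gives $z_k\to0$. Otherwise $\sigma_n\to\infty$. The evaluation points of iteration $n$ lie in $\operatorname{span}(u_n,u_{n+1})\oplus F_n$, which is eventually orthogonal to any fixed $e_j$ and $F_j$. Thus again $z=0$.

Finally, $\|x_n\|=R_n\ge1$ for all $n$. ∎

**Lemma 6.** *Suppose that the records of an infinite chain lie in a compact set of records with $R>0$. Suppose also that, for some $M>0$ and $q\in(0,1)$,*

$$\prod_{l=k}^{n-1}|a_l|\le Mq^{\,n-k}\qquad(k<n). \tag{3.6}$$

*Then the conclusion of Theorem 1 holds, and moreover $\inf_n\|x_n-Ux_n\|>0$.*

*Proof.* Let $G_n$ be the matrix $G(x,r^1,\dots,r^m)$ of the $n$th record. By (3.2) and compactness, these matrices are bounded and uniformly positive definite. The coefficients are bounded as well. By (3.6), the sequence

$$\xi_0=0,\qquad\xi_{n+1}=a_n\xi_n+\sum_jb_n^{mj}$$

is bounded. Put $h_n=(\xi_n,-1,\dots,-1)^T\in\mathbb R^{m+1}$. Fix $c>0$ such that every matrix $G_n-c^2h_nh_n^T$ is positive definite.

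Take an orthonormal family consisting of $e$, $e'$ and $g_{n,i}$ for $n\ge0$ and $1\le i\le m$. Start with $x_0=R_0e'$. Suppose that $x_n=c\xi_ne+\bar x_n$ has norm $R_n$, and that $\bar x_n$ lies in the span of $e'$ and the $g_{k,i}$ with $k<n$.

Cholesky factorization provides vectors $\bar r^i\in\operatorname{span}(\bar x_n,g_{n,1},\dots,g_{n,i})$ with nonzero $g_{n,i}$-coordinates such that

$$G(\bar x_n,\bar r^1,\dots,\bar r^m)=G_n-c^2h_nh_n^T.$$

Supply the residuals $r^i=\bar r^i-ce$. Then $G(x_n,r^1,\dots,r^m)=G_n$, so the rule may make the selections of the $n$th record. The resulting point $x_{n+1}$ has norm $R_{n+1}$ and $e$-coordinate $c\xi_{n+1}$. This continues the induction.

By C3, each new evaluation point has a nonzero coordinate that vanishes at all earlier evaluation points. These points are therefore distinct. They are bounded, their residuals are bounded, and every residual satisfies $\langle r^i,e\rangle=-c$. For $p=te$ with $t$ large, we thus have in every iteration

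$$\langle r^i,y^i-p\rangle=\langle r^i,y^i\rangle+ct\ge\|r^i\|^2\ge c^2.$$

Define $Uy^i=y^i-r^i$ at the evaluation points, and $U=p$ elsewhere. Then $U$ is quasi-nonexpansive and $Fix(U)=\{p\}$. If $z_k-Uz_k\to0$, then eventually $z_k$ is not an evaluation point, so $z_k\to p$. Hence $U$ is demiclosed. Finally, $\|x_n-p\|\ge\|x_n-Ux_n\|\ge c$. ∎

**The proof of Theorem 1.** Let $\mathcal D_n$ be the set of drifts with $n$ records for which $R_0\le\bar R$ and $R_0,\dots,R_{n-1}\ge1$. By C1, Lemma 4(i) and induction, each $\mathcal D_n$ is compact.

*Case 1: Every $\mathcal D_n$ is nonempty.* A diagonal argument gives an infinite drift with all $R_n\ge1$. Lemma 5 applies.

*Case 2: $\mathcal D_T=\emptyset$ for some $T$.* Then every drift starting with radius in $[1,\bar R]$ reaches a radius below 1 within $T-1$ steps.

We build an infinite chain, starting with radius 1 and any memory state. Make a step of type 0. If the new radius is at least 1, start a drift and stop it as soon as the radius falls below 1. Repeat these two operations indefinitely.

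By Lemma 4(ii), each drift starts in $[1,\bar R]$. So the drift records lie in a fixed compact set, and any $T$ consecutive steps include one of type 0. The final radii of all steps are bounded away from zero, by Lemma 4(i) and $R^+>0$. Consequently, all records of the chain lie in a compact set of records with $R>0$.

Suppose that the steps $k,\dots,n-1$ include $j$ steps of type 0. Then they meet at most $j+1$ drifts, and $j\ge\lfloor(n-k)/T\rfloor$. Lemma 4(ii) and (3.5) give

$$\prod_{l=k}^{n-1}|a_l|\le E(\theta E)^j\,\frac{R_n}{R_k}.$$

By (3.4), this implies (3.6). Lemma 6 completes the proof. ∎

*Remark 1.* The freedom to choose $s_0$ is essential. Take $K=[0,1/2]$, $\alpha_n=s_n$, $\beta_n=1/2$ and $s_{n+1}=s_n/(1+s_n)$. By Lemma 1, this method converges strongly from every $s_0>0$. From $s_0=0$ it is the normal Mann iteration. One might try to repair this single state, for instance by increasing $s_n$ when residuals are large. Theorem 1 shows that every repair satisfying C1–C3 fails somewhere.

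For Theorem 2 we need a Lipschitz substitute for the drift. Choose a closed subspace $H_0=\mathbb Re\oplus W$ of $H$, where $\|e\|=1$ and $W$ is identified with $L^2[1,2]$. Let $(Qw)(t)=tw(t)$. For $x=\xi e+w$, define

$$\tau(w)=w-\frac{\langle Qw,w\rangle}{\|Qw\|^2}Qw,\qquad v(x)=\tau(w)-\frac{\|\tau(w)\|^2}{\|x\|^2}x,$$

with $\tau(0)=0$ and $v(0)=0$.

**Lemma 7.** *The maps $\tau$ and $v$ are positively homogeneous and Lipschitz. They have the following properties.*

*(i) $\langle\tau(w),Qw\rangle=0$ and $\langle\tau(w),w\rangle=\|\tau(w)\|^2$.*

*(ii) $v(x)\perp x$ and $\|v(x)\|\le\|\tau(w)\|\le\|x\|$. If $\|w\|\le\xi$, then $\|v(x)\|^2\ge\|\tau(w)\|^2/2$.*

*(iii) If $w_k\rightharpoonup w$ and $\tau(w_k)\to0$, then $w=0$. In particular, $\tau(w)\ne0$ for $w\ne0$.*

*Proof.* Since $\|w\|\le\|Qw\|\le2\|w\|$, the map $\tau$ is bounded and Lipschitz on the unit sphere. By homogeneity it is Lipschitz on $W$. The same argument then applies to $v$.

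The vector $\tau(w)$ is the projection of $w$ onto $(Qw)^\perp$, which gives (i). Hence $v(x)$ is the projection of $\tau(w)$ onto $x^\perp$, and $\|v(x)\|^2=\|\tau(w)\|^2(1-\|\tau(w)\|^2/\|x\|^2)$. This gives (ii).

For (iii), write $\tau(w_k)=w_k-\mu_kQw_k$ with $\mu_k\in[1/2,1]$. Passing to a subsequence gives $w=\mu Qw$ for some $\mu\in[1/2,1]$. As $Q$ has no eigenvectors, $w=0$. ∎

**The proof of Theorem 2.** Suppose that (3.1) converges strongly to the fixed point, from every starting point, for every mapping in the stated class. Let $\ell\ge1$ be a Lipschitz constant of $v$, and put

$$\eta=\min\{1/25,(L-1)/16\},\qquad\delta=\eta/(3\ell).$$

Write the update as $\Phi(x,r)=ax-br$, where $a=1-\alpha(G(x,r))$ and $b=\beta(G(x,r))$. Convergence for the constant mapping $U\equiv p$ and continuity give

$$\Phi(p,0)=p\qquad\text{for all }p\in H. \tag{3.7}$$

*Step 1. We show that*

$$\|\Phi(x,r)\|>\|x\|\qquad\text{whenever }\|x\|\ge1,\quad r\perp x,\quad 0<\|r\|\le\delta. \tag{3.8}$$

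Consider the linearly independent pairs $(x,r)$ with $\|x\|\ge1$, $\|r\|\le\delta$ and $\langle x,r\rangle\le0$. Suppose that $x^+=\Phi(x,r)$ has norm $\|x\|$ for such a pair. Since $b>0$, we have $\|x-br\|>\|x\|$, so $a\ne1$. Thus $x^+-x$ is not a multiple of $r$.

Choose a unit vector $e'\in\operatorname{span}(x,r)$ with $e'\perp x^+-x$ and $\langle e',r\rangle<0$. Choose a unit vector $e''$ orthogonal to $x$ and $r$, and put $d=(e'+\sqrt3e'')/2$. The vectors $x$ and $x^+$ have the same norm and the same $d$-coordinate. Hence $x^+=Vx$ for a rotation $V$ of $\operatorname{span}(x,r,e'')$ about the axis $\mathbb Rd$.

Assign the residual $V^nr$ to the point $V^nx$, and the residual $0$ to $p=td$. Since $\operatorname{dist}(x,\mathbb Rd)\ge1/2$,

$$\|V^nr-V^kr\|\le2\delta\|V^nx-V^kx\|,\qquad\|V^nr\|\le2\delta\|V^nx-p\|.$$

For large $t$ we also have $\langle V^nr,V^nx-p\rangle=\langle r,x\rangle-t\langle r,d\rangle\ge\|r\|^2$. Lemma 3 now gives a mapping in the stated class. Its iterates from $x$ are $V^nx$, and they stay at a constant positive distance from $p$. This is a contradiction.

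The Gram matrices of the pairs considered form a connected set. So $\|\Phi(x,r)\|-\|x\|$ has one strict sign on all these pairs. Suppose that the sign is negative. Then $\|\Phi(e,-\delta e)\|\le1$ by continuity.

Take $Ux=x-\delta(x-2e)$. On the line $\mathbb Re$ the update is a continuous map $te\mapsto\psi(t)e$. We have $\psi(0)>0$ because $b>0$, and $\psi(1)\le1$. Thus the update fixes a point $te$ with $t\in(0,1]$, whereas $Fix(U)=\{2e\}$. This contradiction proves (3.8).

*Step 2. We construct a residual field along which the steps are small.*

For $R\ge1$ and $\rho\ge0$, let $\Delta(R,\rho)=\|\Phi(x,r)-x\|$, where $\|x\|=R$, $\|r\|=\rho$ and $r\perp x$. This function is continuous, and $\Delta(R,0)=0$ by (3.7). Define

$$B=\{(R,\nu,\rho)\in[1,\infty)\times[0,\infty)^2:\ \Delta(R,\rho)\ge\nu/2\},$$

$$\varphi(R,\nu)=\delta\min\{1,\operatorname{dist}((R,\nu,0),B)\}.$$

The function $\varphi$ is $\delta$-Lipschitz. As $B$ is closed, $\varphi(R,\nu)>0$ for $\nu>0$. For $x\in H_0$ with $\|x\|\ge1$, put

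$$r(x)=\varphi(\|x\|,\|v(x)\|)\,\frac{v(x)}{\|x\|}.$$

This field is orthogonal to $x$, is bounded by $\delta$, and has Lipschitz constant at most $(1+2\ell)\delta\le\eta$. If $v(x)\ne0$, the definition of $\varphi$ gives $(\|x\|,\|v(x)\|,\|r(x)\|)\notin B$. In other words,

$$\|\Phi(x,r(x))-x\|<\|v(x)\|/2. \tag{3.9}$$

*Step 3. We follow an orbit of this field.*

Let $x_0=e+w_0$ with $\|w_0\|=1$, and let $x_{n+1}=\Phi(x_n,r(x_n))$. Write $x_n=\xi_ne+w_n$ and $\bar w_n=w_n/\xi_n$. We show inductively that $\xi_n\ge1$ and $1/2\le\|\bar w_n\|^2\le1$.

These bounds imply $v(x_n)\ne0$ by Lemma 7. Hence $x_{n+1}=ax_n-cv(x_n)$ with $c>0$. By orthogonality and (3.9), $c<1/2$ and $|a-1|<1/2$. It follows that

$$x_{n+1}=a'x_n-c\,\tau(w_n),\qquad a'\ge a>1/2.$$

So $\xi_{n+1}>0$ and $\bar w_{n+1}=\bar w_n-\mu\tau(\bar w_n)$, where $\mu=c/a'\in(0,1)$. Lemma 7(i) gives

$$\|\bar w_{n+1}\|\le\|\bar w_n\|,\qquad\langle Q\bar w_{n+1},\bar w_{n+1}\rangle\ge\langle Q\bar w_n,\bar w_n\rangle\ge\dots\ge\langle Qw_0,w_0\rangle\ge1.$$

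Since $Q\le2I$, the bounds on $\bar w_{n+1}$ follow. By (3.8), $\|x_n\|$ increases. Therefore $\xi_n=\|x_n\|/(1+\|\bar w_n\|^2)^{1/2}$ also increases, which completes the induction.

*Step 4. We realize the orbit by a mapping.*

Put $t=\lim\xi_n$ if this limit is finite, and $t=1$ otherwise. Let $p=te$. Then

$$\|x_n-p\|\ge\|w_n\|\ge1/\sqrt2. \tag{3.10}$$

The field $r$ vanishes at $p$ and is $\eta$-Lipschitz on $X=\{p\}\cup\{x_n:n\ge0\}$. Write $\varphi_n=\varphi(\|x_n\|,\|v(x_n)\|)\le\delta$. Using $t\ge1$ and $\xi_n\ge\|x_n\|/\sqrt2$, we obtain

$$\langle r(x_n),x_n-p\rangle=\frac{\varphi_nt\,\xi_n\|\tau(w_n)\|^2}{\|x_n\|^3}\ge\frac{\varphi_n\|v(x_n)\|^2}{\sqrt2\,\|x_n\|^2}\ge\|r(x_n)\|^2.$$

Suppose that $x_{n_k}\rightharpoonup x$ and $r(x_{n_k})\to0$. Then $n_k\to\infty$. By monotonicity, the whole orbit is bounded and $\xi_n\to t$. Since $\varphi$ is continuous and positive for $\nu>0$, we have $v(x_{n_k})\to0$. Lemma 7(ii) and (iii) then give $x=p$.

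Lemma 3 now provides a mapping in the stated class for which $(x_n)$ is the sequence (3.1). This contradicts (3.10). ∎

## 4 Examples of convergent counter-free algorithms

In this section $H$ is any real Hilbert space.

**Example 1** (nonexpansive mappings). Fix $D>0$. For $r\ne0$, let $t(x,r)$ be the unique positive root of

$$t(t-1)\|r\|^2+2t\langle r,x\rangle=D. \tag{4.1}$$

Put $\alpha=1/(1+t)$ for $r\ne0$, $\alpha=0$ for $r=0$, and $\beta=1-\alpha$. Since $t\to\infty$ when $r\to0$ with $x$ bounded, these functions satisfy the hypotheses of Theorem 2.

For $D=0$, the nonzero root of (4.1) is the adaptive parameter of [10] with anchor zero. The left side of (4.1) is the known potential for Halpern's iteration; compare [5, 9, 14]. The following proof adapts those arguments. We include it to show that the restriction $L>1$ in Theorem 2 is exact.

**Theorem 3.** *Let $U$ be nonexpansive with $Fix(U)\ne\emptyset$, and let $p$ be its fixed point of least norm. With the above $\alpha$ and $\beta$, the iteration (3.1) converges strongly to a fixed point from every $x_0$, and*

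$$\|x_n-Ux_n\|\le\frac{\|p\|+\sqrt{\|p\|^2+D}}{n}\qquad(n\ge1).$$

*Proof.* Put $r_n=x_n-Ux_n$. The sequence is constant once $r_n=0$, so we consider only indices with $r_n\ne0$. Put $t_n=t(x_n,r_n)$, so that $x_{n+1}=\frac{t_n}{t_n+1}Ux_n$. The inequality $\|Ux_{n+1}-Ux_n\|\le\|x_{n+1}-x_n\|$ becomes

$$\|t_nr_{n+1}+x_{n+1}\|\le\|t_nr_n+x_{n+1}\|.$$

Squaring, multiplying by $(t_n+1)/t_n$ and using (4.1) gives

$$(t_n+1)t_n\|r_{n+1}\|^2+2(t_n+1)\langle r_{n+1},x_{n+1}\rangle\le D.$$

Hence $t_{n+1}\ge t_n+1$, and so $t_n\ge n$. By (2.1) and (4.1), $t_n^2\|r_n\|^2-2t_n\|r_n\|\|p\|\le D$. Thus

$$t_n\|r_n\|\le\|p\|+\sqrt{\|p\|^2+D},$$

which proves the residual bound.

The iterates are bounded, since $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|p\|\}$. Put $\alpha_n=1/(1+t_n)$. If $\sum\alpha_n<\infty$, then $\|x_{n+1}-x_n\|\le\|r_n\|+\alpha_n\|Ux_n\|$ is summable, and $x_n$ converges strongly to a fixed point.

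If $\sum\alpha_n=\infty$, we use

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle p,p-x_{n+1}\rangle.$$

Every weak cluster point is a fixed point, so $\limsup\langle p,p-x_{n+1}\rangle\le0$. Lemma 2 gives $x_n\to p$. ∎

**Example 2** (a second stored vector). Return to problem (1.1), and put

$$\rho(x)=\|x-Y(x)\|+\|Y(x)-Z(x)\|+\|Z(x)-UZ(x)\|.$$

If $\rho(x)=0$, then $x\in\Omega$. We store a candidate $u_n$ and use its residual, evaluated afresh at each iteration, in place of the counter. From any $(x_0,u_0,s_0)\in H\times H\times[0,1]$, compute

$$\alpha_n=\tfrac12s_n\min\{1,\rho(u_n)\},\qquad x_{n+1}=\tfrac12(1-\alpha_n)\big(Z(x_n)+UZ(x_n)\big),$$

$$(u_{n+1},s_{n+1})=\begin{cases}(x_n,1)&\text{if } s_n\le\frac12\text{ and }\rho(x_n)\le\frac12\rho(u_n),\\[2pt] (u_n,(1-\alpha_n)s_n)&\text{if } s_n\ge\frac12\text{ or }\rho(x_n)\ge\frac12\rho(u_n).\end{cases}$$

Either branch may be taken when both apply. We call the first branch a *reset*.

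**Theorem 4.** *Assume A1–A4, let $U$ be demiclosed and quasi-nonexpansive, and let $\Omega\ne\emptyset$. Then, from every initial state, $u_n$ converges strongly to a point of $\Omega$.*

*Proof.* Suppose first that $\rho(u_n)=0$ for some $n$. From then on $\alpha_n=0$. A later reset requires $\rho(x_n)=0$, after which $x_n$ is constant. So $u_n$ is eventually a constant element of $\Omega$.

Now assume that $\rho(u_n)>0$ for all $n$, and let $p\in\Omega$. By (2.1), $\|\frac12(z+Uz)-p\|^2\le\|z-p\|^2-\frac14\|z-Uz\|^2$. Together with Lemma 1 and $\alpha_n\le1/2$, this gives a constant $\kappa>0$ such that

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa\rho(x_n)^2+\alpha_n\|p\|^2. \tag{4.2}$$

Suppose that there are only finitely many resets. Then $\rho(u_n)$ is eventually a positive constant, so $s_n\to0$ and $\alpha_n\to0$. By (4.2), $\liminf\rho(x_n)=0$. This forces another reset, a contradiction.

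There are therefore infinitely many resets. Each at least halves $\rho(u_n)$, so $\alpha_n\to0$. Between two resets, $s_n$ falls from 1 to at most $1/2$, so the corresponding $\alpha_n$ have sum at least $1/2$. Hence $\sum\alpha_n=\infty$.

Lemma 1 with $\beta_n=(1-\alpha_n)/2$ shows that $x_n$ converges strongly to a point of $\Omega$. Since there are infinitely many resets, $u_n$ has the same limit. ∎

## 5 Conclusions

In infinite dimensions, no rule satisfying C1–C3 can replace the counter of the hybrid algorithm in [11] and retain strong convergence from every state. Among continuous memoryless rules with positive relaxation, strong convergence is attainable for nonexpansive mappings, but not for all $L$-Lipschitz demiclosed quasi-nonexpansive mappings when $L>1$. A second stored vector, at which the data are evaluated again, removes the need for a counter.

The negative results do not cover rules that use a basis of $H$, or the case in which $U=I$ and only a pseudomonotone bifunction is present. We also leave open whether the mapping in Theorem 1 can always be chosen with Lipschitz constant arbitrarily close to 1.
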